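# What Makes Orthogonal Monte Carlo Negatively Dependent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. [1] explained the accuracy of Orthogonal Monte Carlo (OMC) by a negative dependence lemma. That lemma concerns integrands that see a sample through one projection, and ensembles that are exactly orthogonal. We show that neither restriction is needed, and we identify what is. For an even real-analytic function $\phi$, the OMC terms $\phi(\omega_i^\top z_1,\dots,\omega_i^\top z_m)$ are negatively dependent for all data, dimensions and isotropic laws **if and only if** $\phi$ is a monotone function of a quadratic form.

For such integrands we also compare sequentially built near-orthogonal ensembles. Turning a sample away from the span of the earlier ones never increases the error, under any convex loss. This gives a monotone chain from independent sampling, through determinantal sampling, to OMC. The positive results rest on a monotonicity principle for flows on the Grassmannian, which also yields a correlation inequality between the diagonal blocks of a randomly rotated symmetric matrix.

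## 1 Introduction & Related Work

Many Monte Carlo (MC) estimators in machine learning average a function over samples from an isotropic distribution. *Orthogonal Monte Carlo* (OMC) [2] keeps the marginal law of each sample and makes the samples mutually orthogonal.

Lin et al. [1] traced its good behaviour to one fact: for a fixed vector $z$, the variables $|\omega_i^\top z|$ are *negatively dependent* (ND). The Chernoff bounds of independent sampling therefore hold for monotone functions of $|\omega^\top z|$. The same paper proposes *near-orthogonal* ensembles (NOMC) and tests them on integrands with several directions, which the lemma does not cover. This raises the question studied here: **for which integrands does orthogonality create negative dependence, and does the benefit arrive gradually as samples approach orthogonality?**

Most comparisons with independent sampling concern variances, as for the angular kernel [3], simplex features [4] and general functions on the sphere [5]. The exponential bounds of [6] concern one projection. For arbitrary integrands, the Brascamp–Lieb inequality on the orthogonal group [7, Prop. 9] gives $\mathbb E\prod_i\psi_i(u_i)\le\prod_i\|\psi_i\|_2$ for the columns $u_i$ of a Haar matrix. This recovers half of the Chernoff exponent of independent sampling.

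In matrix language, the lemma of [1] describes the diagonal of $U^\top AU$ for Haar $U$ and $A$ of rank one. That diagonal is a scaled Dirichlet vector, which is negatively associated [8]. For higher rank, the closest results we know are Gaussian approximations [9] and estimates of sign correlations for certain quadratic forms [10]. The closest monotonicity result is the Šidák-type inequality of [11] for linear forms and symmetric convex sets.

Our contributions are as follows.

- For every symmetric $A$, we prove a correlation inequality between any nonnegative combination of diagonal entries of $U^\top AU$ and the **entire complementary block** [Sec. 3: Theorem 1].
- We **classify** the even analytic integrands for which OMC is always ND. Evenness is needed only for functions of one linear form [Sec. 3: Theorem 2].
- We prove that accuracy is **monotone in the degree of orthogonality**, for every convex loss. All determinantal repulsion strengths retain the full Chernoff exponent [Sec. 4: Theorem 3, Corollary 2].
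- We determine what survives for the rigid ensembles used in NOMC: monotonicity of the variance does, and negative dependence does not [Sec. 4.1: Proposition 2].

Interpolation and pairing by reflections are classical tools for correlation inequalities. Our passage from correlation inequalities to convex losses follows the replacement argument of [12]. The classification uses the symmetry of conjugate directions, an idea that goes back to Radon and Blaschke (see [13]).

## 2 Orthogonal Monte Carlo with Several Directions

Let $d\ge2$ and let $\mathcal D$ be an isotropic (rotation-invariant) distribution on $\mathbb R^d$. Given *data* $Z=[z_1,\dots,z_m]\in\mathbb R^{d\times m}$ and a Borel *link* $\phi:\mathbb R^m\to\mathbb R$, we estimate

$$F=\mathbb E_{\omega\sim\mathcal D}\,[\phi(Z^\top\omega)].$$

A link that depends on a single linear form is called a *ridge function*.

**Kernels:** Radial kernels have $m=1$ and $\phi=\cos$. Pointwise nonlinear Gaussian (PNG) kernels have $m=2$ and $\phi(x)=h(x_1)h(x_2)$.

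**Quadratic statistics:** Trace estimators, Gaussian widths of ellipsoids and tail probabilities of Gaussian quadratic forms can involve all $d$ directions.

### 2.1 Ensembles and estimators

An ensemble consists of samples $\omega_i=r_iv_i$, $i\le s$. Each direction $v_i$ is uniform on $\mathcal S^{d-1}$. The lengths $r_i$ are independent copies of $\|\omega\|$, independent of the directions. The *terms* and the estimator are

$$Y_i=\phi(Z^\top\omega_i),\qquad \widehat F=\frac1s\sum_{i=1}^sY_i .$$

Independent directions give $\widehat F^{\rm iid}$. The first $s\le d$ columns of a Haar matrix $U\in O(d)$ give $\widehat F^{\rm ort}$.

## 3 Negative Dependence and Quadratic Forms

**Definition 1 (ND).** Variables $Y_1,\dots,Y_s$ are negatively dependent if, for all real $y_1,\dots,y_s$,

$$\mathbb P[Y_i\ge y_i\ \forall i]\le\prod_i\mathbb P[Y_i\ge y_i],\qquad \mathbb P[Y_i\le y_i\ \forall i]\le\prod_i\mathbb P[Y_i\le y_i].$$

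The relevant class of links is the following.

**FQ.** There are a quadratic form $Q$ on $\mathbb R^m$, of any rank and signature, and nondecreasing $f_1,f_2:\mathbb R\to\mathbb R$ such that

$$\{\phi(x),\phi(-x)\}=\{f_1(Q(x)),f_2(Q(x))\}\quad\text{for all }x.$$

The even links in **FQ** are exactly the monotone functions of quadratic forms.

| Example | $Q(x)$ | $f_j(q)$ |
|---|---|---|
| class **F1** of [1] | $\pm x^2$ | any nondecreasing $f_1=f_2$ |
| tail of a quadratic form | arbitrary | $\mathbf 1\{q\ge t\}$ |
| width of an ellipsoid | $\sum_i x_i^2$ | $\sqrt{q_+}$ |
| PNG, $h(t)=c_1t_+^n-c_2t_-^n$, $c_j\ge0$ | $x_1x_2$ | $c_j^2q_+^n-c_1c_2q_-^n$ |

*Table 1: Some links in **FQ**.*

Fix a symmetric $d\times d$ matrix $A$ and put $M=U^\top AU$. For a subspace $E$ with orthonormal basis $V$, write $M_E=V^\top MV$. A Borel function of symmetric matrices is *increasing* if it is nondecreasing in the positive semidefinite order. It is *spectral* if it is invariant under orthogonal conjugation, in which case its value at $M_E$ does not depend on $V$.

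**Lemma 1 (monotonicity along flows).** *Let $W$ be symmetric, $f:\mathbb R\to\mathbb R$ bounded and nondecreasing, and $G$ bounded, increasing and spectral. For subspaces $E$ of a fixed dimension put*

$$\Psi(E)=\mathbb E\,[f(\operatorname{tr}WM)\,G(M_E)].$$

*Then $\Psi(e^{-tW}E)\le\Psi(E)$ for all $t\ge0$. If $e^{-tW}E\to E_\infty$ as $t\to\infty$, then also $\Psi(E_\infty)\le\Psi(E)$.*

When $W\succeq0$ has a large enough kernel, the flow carries an independent random subspace into that kernel. This gives our first theorem.

**Theorem 1 (diagonal blocks of a randomly rotated matrix).** *Let $W\succeq0$, and let $V$ have orthonormal columns with $WV=0$. For bounded nondecreasing $f$ and bounded increasing $g$,*

$$\operatorname{Cov}\big(f(\operatorname{tr}WM),\,g(V^\top MV)\big)\le0 .$$

*In particular, for disjoint index sets $I,J$, weights $c_i\ge0$, and bounded Borel coordinatewise nondecreasing $g$,*

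$$\operatorname{Cov}\Big(f\big(\textstyle\sum_{i\in I}c_iM_{ii}\big),\ g\big((M_{jj})_{j\in J}\big)\Big)\le0. \tag{1}$$

Inequality (1) contains linear negative quadrant dependence in the sense of [14], where $g$ is also required to be a function of a weighted sum.

**Corollary 1.** *For every link in **FQ**, the OMC terms are ND.*

For the converse we use a geometric consequence of ND.

**Lemma 2 (extrema must be compatible).** *Let $\Phi$ be continuous on $\mathcal S^{d-1}$. Let $(v_1,v_2)$ have uniform marginals and take values in a closed set $\mathcal C$. If $\Phi(v_1),\Phi(v_2)$ are ND, then $\mathcal C$ contains a pair formed by a maximizer and a minimizer of $\Phi$.*

**Theorem 2 (classification).** *Let $\phi$ be real-analytic on $\mathbb R^m$. Assume that it is even, or that it is not a ridge function. The following are equivalent.*

1. *The OMC terms are ND for all $d\ge2$, $s\le d$, isotropic $\mathcal D$ and data $Z$.*
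2. *They are ND for $s=d=2$, $\mathcal D=\mathrm{Unif}(\mathcal S^1)$ and all data $Z$.*
3. *$\phi=f\circ Q$ for a quadratic form $Q$ and a nondecreasing function $f$.*

For even analytic links with $m=1$, the theorem shows that class **F1** of [1] cannot be enlarged. All proofs are in the Appendix.

### 3.1 Applications

**Activations:** For PNG kernels the obstruction is present in every dimension.

**Proposition 1.** *Fix any $d\ge2$.*

*(a) Let $h$ be odd and continuous, and $C^1$ with $h'>0$ on $(0,\infty)$. For $\mathcal D=\mathrm{Unif}(\mathcal S^{d-1})$, the OMC terms of $h(x_1)h(x_2)$ are ND for all data if and only if $h(t)=c\operatorname{sgn}(t)|t|^n$ for some real $c,n>0$.*

*(b) For $h=\tanh$, ND also fails for $\mathcal D=\mathcal N(0,I_d)$.*

**Median of means from one matrix:** Let $\mathcal D=\mathcal N(0,I_d)$. Split one orthogonal ensemble into $k$ groups, and estimate $\operatorname{tr}A$ by the mean of $\omega_i^\top A\omega_i$ in each group. By (1) with $c_i=r_i^2$, the group means are ND. Suppose each exceeds $\operatorname{tr}A+\epsilon$ with probability at most $p<1/2$. The Chernoff bound for ND indicators shows that their median does so with probability at most $(4p(1-p))^{k/2}$, the usual bound for independent groups.

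## 4 Near-Orthogonal Ensembles

We measure the near-orthogonality of a sample by its *overlap*, the length of the projection of its direction onto the span of the earlier ones. Prescribing the overlaps gives the following ensembles. The construction is the vector form of the onion method for correlation matrices [15].

> **Algorithm 1: Ensemble with prescribed overlaps**
>
> **Input:** $s\le d$ and independent, possibly constant, random variables $\rho_2,\dots,\rho_s\in[0,1)$.
>
> Draw $v_1$ uniformly from $\mathcal S^{d-1}$. For $k=2,\dots,s$:
>
> 1. Let $E_{k-1}=\operatorname{span}(v_1,\dots,v_{k-1})$.
> 2. Draw independent uniform unit vectors $a_k\in E_{k-1}$ and $b_k\in E_{k-1}^\perp$.
> 3. Set $v_k=\rho_ka_k+\sqrt{1-\rho_k^2}\,b_k$.
>
> **Output:** the estimator $\widehat F^\rho$ with directions $v_1,\dots,v_s$.

OMC is the case $\rho_k=0$.

**Theorem 3 (smaller overlaps never hurt).** *Let $\phi$ be in **FQ**, with $\mathbb E|Y_1|<\infty$. Suppose each $\rho_k$ is stochastically smaller than $\rho_k'$. Then for every convex $\ell:\mathbb R\to\mathbb R$,*

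$$\mathbb E\,\ell(\widehat F^{\rho}-F)\le\mathbb E\,\ell(\widehat F^{\rho'}-F).$$

*Both joint probabilities in Definition 1 are also no larger under $\rho$ than under $\rho'$.*

For $\alpha\ge0$, let $\widehat F_\alpha$ use directions whose joint density, relative to independent uniform directions, is proportional to

$$\big(\det[v_i^\top v_j]_{i,j\le s}\big)^{\alpha}.$$

The case $\alpha=1$ is volume sampling. For $s=d$ it is the projection determinantal point process with kernel $d\,u^\top v$.

**Corollary 2 (from independence to orthogonality).** *Let $\phi$ be as in Theorem 3. The terms of $\widehat F_\alpha$ are ND. For $0\le\alpha\le\beta$ and convex $\ell$,*

$$\mathbb E\,\ell(\widehat F^{\rm ort}-F)\le\mathbb E\,\ell(\widehat F_\beta-F)\le\mathbb E\,\ell(\widehat F_\alpha-F)\le\mathbb E\,\ell(\widehat F^{\rm iid}-F).$$

*Each of these estimators satisfies*

$$\mathbb P[\widehat F-F\ge\epsilon]\le\exp\Big(-s\sup_{\theta>0}\big\{\theta(F+\epsilon)-\log\mathbb Ee^{\theta Y_1}\big\}\Big)$$

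*and the corresponding lower-tail bound. The same holds for $s>d$ with independent blocks.*

### 4.1 Rigid ensembles

NOMC [1] rotates a fixed configuration: $v_i=Uw_i$ for unit vectors $w_1,\dots,w_s$, where $s$ may exceed $d$.

**Proposition 2.** *(a) Let $\phi$ be an even link in **FQ** with $\mathbb EY_1^2<\infty$. There is a nondecreasing function $c$ on $[0,1]$, independent of the configuration, with $c(0)\le0$ and*

$$\operatorname{MSE}(\widehat F)=\frac{\operatorname{Var}Y_1}{s}+\frac1{s^2}\sum_{i\ne j}c\big(|w_i^\top w_j|\big).$$

*(b) For $z\ne0$, the variables $|z^\top Uw_i|$ are ND only if the $w_i$ are mutually orthogonal.*

Part (a) justifies the design goal of small absolute inner products. Part (b) shows that the randomness of the angles in Corollary 2 is essential for ND.

## 5 Broader Impact

This work is theoretical. It separates the integrands for which negative dependence explains the success of OMC from those that need another explanation.

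**Choice of integrand:** For links in **FQ**, orthogonalization is safe under every convex loss. For kernels such as the $\tanh$ kernel, a general guarantee cannot come from ND of the terms.

**Limitations:** Theorem 2 concerns analytic links and uses dimension two. We do not classify the links that are ND in one fixed large dimension. Theorem 3 compares ensembles built by Algorithm 1, not arbitrary Gram matrices.

**Open problem:** We have not proved full negative association of the diagonal of $U^\top AU$, that is, (1) with an arbitrary nondecreasing function of $(M_{ii})_{i\in I}$.

## APPENDIX A: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

Let $l=\dim E$. The law of $M_E$ does not depend on $E$, so we may add a constant to $f$ and assume $f\ge0$.

**Smooth $G$.** It suffices to show that $\frac{d}{dt}\Psi(e^{tW}E)\ge0$ at $t=0$, for every $E$. In coordinates adapted to $E\oplus E^\perp$, write

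$$V=\begin{pmatrix}I\\0\end{pmatrix},\qquad M=\begin{pmatrix}B&C^\top\\C&D\end{pmatrix},\qquad W=\begin{pmatrix}W_1&N^\top\\N&W_2\end{pmatrix}.$$

The matrix $V_t=e^{tW}V(V^\top e^{2tW}V)^{-1/2}$ is an orthonormal basis of $e^{tW}E$, and $\dot V_0=(I-VV^\top)WV$. Hence $V_t^\top MV_t$ has derivative $N^\top C+C^\top N$ at zero. Since $M$ is bounded, we can differentiate under the expectation:

$$\frac d{dt}\Big|_{t=0}\Psi(e^{tW}E)=2\,\mathbb E\Big[f\big(\operatorname{tr}W_1B+\operatorname{tr}W_2D+2\operatorname{tr}N^\top C\big)\operatorname{tr}(HN^\top C)\Big], \tag{2}$$

where $H=\nabla G(B)\succeq0$.

The law of $M$ is unchanged if $(B,C,D)$ is replaced by $(O^\top BO,CO,D)$ for an independent Haar matrix $O\in O(l)$. As $G$ is spectral, $H$ is then replaced by $O^\top HO$. Make this replacement, fix $(B,C,D)$, and average over $O$ only.

Let $y_1,\dots,y_l$ be an orthonormal eigenbasis of $B$, and put $R_j=I-2y_jy_j^\top$. Since $R_jBR_j=B$, we have $R_jHR_j=H$. Thus $Hy_j=h_jy_j$ with $h_j\ge0$. Set

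$$\zeta_j=\langle NO^\top y_j,\,Cy_j\rangle .$$

The integrand of (2) becomes

$$f\Big(\operatorname{tr}(W_1O^\top BO)+\operatorname{tr}W_2D+2\sum_i\zeta_i\Big)\sum_jh_j\zeta_j .$$

Fix $j$ and write the argument of $f$ as $a_j+2\zeta_j$. The substitution $O\mapsto R_jO$ preserves Haar measure, the matrix $O^\top BO$, and every $\zeta_i$ with $i\ne j$. It changes the sign of $\zeta_j$. Therefore

$$\mathbb E_O\big[f(a_j+2\zeta_j)\zeta_j\big]=\tfrac12\,\mathbb E_O\big[\big(f(a_j+2\zeta_j)-f(a_j-2\zeta_j)\big)\zeta_j\big]\ge0 .$$

So (2) is nonnegative. The claim for $E_\infty$ follows by continuity of $\Psi$.

**General $G$.** For a function $g$ of symmetric $l\times l$ matrices, let $\bar g(B)=\mathbb E_O\,g(O^\top BO)$. Define finite positive measures of equal total mass by

$$\int g\,d\nu_E=\mathbb E[f(\operatorname{tr}WM)\,\bar g(M_E)].$$

Let $E'$ be $e^{-tW}E$ or $E_\infty$. We have shown $\int g\,d\nu_{E'}\le\int g\,d\nu_E$ for smooth bounded increasing $g$. Mollification extends this to continuous bounded increasing $g$.

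Let $\mathcal U$ be a Borel set with increasing indicator, and let $K\subset\mathcal U$ be compact. The set $K^\uparrow=K+\{B\succeq0\}$ is closed and contained in $\mathcal U$. Its indicator is the limit of the continuous increasing functions $(1-n\operatorname{dist}(\cdot,K^\uparrow))_+$. Hence

$$\nu_{E'}(K)\le\nu_{E'}(K^\uparrow)\le\nu_E(K^\uparrow)\le\nu_E(\mathcal U).$$

Inner regularity gives $\nu_{E'}(\mathcal U)\le\nu_E(\mathcal U)$. Integrating over the level sets of $G$ completes the proof. ∎

### A.2 Proof of Theorem 1

Let $E$ be the range of $V$, of dimension $l$. Orthogonal maps that fix $E^\perp$ pointwise preserve $W$ under conjugation. We may therefore replace $g$ by $G=\bar g$. By the same invariance within $\ker W$, the function $\Psi$ is constant on the $l$-dimensional subspaces of $\ker W$.

Let $E_0$ be a uniformly random $l$-dimensional subspace, independent of $M$. As $t\to\infty$, $e^{-tW}$ tends to the orthogonal projection $\Pi$ onto $\ker W$. Since $\dim\ker W\ge l$, this projection is almost surely injective on $E_0$. So $e^{-tW}E_0\to\Pi E_0$, and Lemma 1 gives $\Psi(E)\le\Psi(E_0)$ almost surely.

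The average of $G(M_{E_0})$ over $E_0$ depends only on the spectrum of $M$, so it is the constant $\mathbb EG(M_E)$. Averaging over $E_0$ gives $\Psi(E)\le\mathbb Ef(\operatorname{tr}WM)\cdot\mathbb EG(M_E)$.

For (1), take $W=\sum_{i\in I}c_ie_ie_i^\top$ and $V=[e_j]_{j\in J}$. ∎

### A.3 Proof of Corollary 1

Define the symmetric matrix $A$ by $Q(Z^\top\omega)=\omega^\top A\omega$, and put $X_i=v_i^\top Av_i$. Whenever the joint law of the directions is invariant under individual sign changes,

$$(Y_i)_{i\le s}\ \overset{d}{=}\ \big(f_{\kappa_i}(r_i^2X_i)\big)_{i\le s}, \tag{3}$$

where the $\kappa_i$ are uniform on $\{1,2\}$, independent of each other and of everything else. This applies to OMC, for which $X_i=M_{ii}$.

Condition on all pairs $(r_i,\kappa_i)$. Each term is now a nondecreasing function of $M_{ii}$. By (1),

$$\mathbb P[Y_i\ge y_i\ \forall i\le k]\le\mathbb P[Y_k\ge y_k]\;\mathbb P[Y_i\ge y_i\ \forall i<k].$$

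The same holds for the events $\{Y_i\le y_i\}$, by negating both functions in (1). Iterate, and then average over the independent pairs $(r_i,\kappa_i)$. ∎

### A.4 Proof of Lemma 2

For an ND pair, subtracting the first inequality of Definition 1 from $\mathbb P[Y_1\ge a]$ gives

$$\mathbb P[Y_1\ge a,\ Y_2<b]\ge\mathbb P[Y_1\ge a]\;\mathbb P[Y_2<b]. \tag{4}$$

Take $Y_i=\Phi(v_i)$, $a=\max\Phi-\epsilon$ and $b=\min\Phi+\epsilon$. The right side is positive, so some pair in $\mathcal C$ satisfies both conditions. Let $\epsilon\to0$ and use compactness. ∎

### A.5 Proof of Theorem 2

Corollary 1 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Assume statement 2, with $\phi$ nonconstant. Statement 2 passes to the restriction of $\phi$ to any plane through the origin, so we first treat $m=2$.

Throughout, $P_n$ is the homogeneous part of degree $n\ge1$ of the Taylor series at zero, and $P=P_{n_0}$ is the first nonzero such part. Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$.

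**Step 1: conjugacy is symmetric.** Let $m=2$ and suppose $\phi$ is not a ridge function. For an invertible $2\times2$ matrix $L$, Lemma 2 gives orthonormal $u,v$ that maximize and minimize $\phi\circ L$ on the circle. Then $x=Lu$ and $y=Lv$ are nonzero and satisfy

$$\nabla\phi(x)\cdot y=0,\qquad\nabla\phi(y)\cdot x=0, \tag{5}$$

with $xx^\top+yy^\top=LL^\top$.

Let $\mathcal Z$ be the set of solutions of (5) with $x,y\ne0$. It is semianalytic, and every semianalytic set is a countable union of analytic submanifolds [16]. Its image under $(x,y)\mapsto xx^\top+yy^\top$ contains the three-dimensional cone of positive definite matrices. By Sard's theorem, $\mathcal Z$ contains a three-dimensional manifold $\mathcal M$.

For $x\ne0$, the analytic function $y\mapsto\nabla\phi(y)\cdot x$ is not identically zero, since $\phi$ is not a ridge function. So no fibre of the projection $\mathcal M\ni(x,y)\mapsto x$ contains a two-dimensional manifold. The constant rank theorem, applied where the projection has maximal rank, shows that this rank is two. Hence, for all $x$ in a nonempty open set, the fibre over $x$ contains a curve. Shrink this set so that $\nabla\phi\ne0$ on it.

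By the first equation of (5), the curve lies in the line spanned by $J\nabla\phi(x)$. The second equation and analytic continuation, first in $t$ and then in $x$, give

$$\nabla\phi\big(tJ\nabla\phi(x)\big)\cdot x=0\qquad(t\in\mathbb R,\ x\in\mathbb R^2).$$

Take the coefficient of $t^{n-1}$, and then the leading order as $x\to0$ along a ray. For every $n$ we obtain

$$\nabla P_n\big(J\nabla\phi(x)\big)\cdot x=0,\qquad \nabla P_n\big(J\nabla P(x)\big)\cdot x=0. \tag{6}$$

**Step 2: a quadratic form in the plane.** In the same setting, write $\nabla P=S\,T$. Here $S$ is a scalar polynomial, and $T=(T_1,T_2)$ has coprime homogeneous components of degree $e$.

If $e=0$, then $P=c\,(w\cdot x)^{n_0}$ with $w\neq0$. The first identity in (6) becomes

$$(w\cdot J\nabla\phi(x))^{n_0-1}(w\cdot x)=0 .$$

This is impossible if $n_0=1$, and makes $\phi$ a ridge function if $n_0>1$.

So $e\ge1$, and $JT$ induces a surjective rational map $\tau$ of degree $e$ on the complex projective line. In particular $S\circ JT\not\equiv0$. Cancelling nonzero factors in the second identity of (6), with $n=n_0$, gives $T(JT(x))\cdot x=0$. This says that $\tau\circ\tau$ is the identity. Degrees multiply under composition, so $e=1$.

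Thus $T(x)=Bx$, where $B$ is invertible and $(JB)^2$ is scalar. By Cayley–Hamilton, either $JB$ is scalar or $\operatorname{tr}JB=0$. In the first case $B$ is skew, and $n_0P=x\cdot\nabla P=0$, a contradiction. So $\operatorname{tr}JB=0$, which means that $B$ is symmetric.

Put $Q(y)=y^\top By$. By (6), $\nabla P_n(JBx)\cdot x=0$. Substituting $x=JBy$ shows that $\nabla P_n$ and $\nabla Q$ are everywhere parallel. Euler's identity then gives $2Q\nabla P_n=nP_n\nabla Q$, so the rational function $P_n^2/Q^n$ is constant:

$$P_n^2=c_nQ^n\qquad\text{for all }n. \tag{7}$$

A ridge function of $w\cdot x$, including a constant one, also satisfies (7), with $Q=(w\cdot x)^2$.

**Step 3: gluing the planes.** Let $m\ge2$ and choose $p$ with $P(p)\ne0$. On each plane $\pi$ through $0$ and $p$, (7) holds with some form $Q_\pi$. The case $n=n_0$ shows $Q_\pi(p)\ne0$, so we normalize $Q_\pi(p)=1$.

The function $q=(P/P(p))^{2/n_0}$ is smooth near $p$, and it agrees with $Q_\pi$ near $p$ in $\pi$. Hence the quadratic form $Q(x)=\frac12x^\top\nabla^2q(p)\,x$ restricts to $Q_\pi$ on every such plane. These planes cover $\mathbb R^m$, so

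$$P_n^2=P_n(p)^2Q^n\quad\text{on }\mathbb R^m .$$

For $m=1$ this identity holds with $Q(x)=(x/p)^2$.

Suppose $P_n\ne0$ for some odd $n$. By unique factorization $Q$ is the square of a linear form, and every $P_k$ is a multiple of a power of that form. Then $\phi$ is a ridge function that is not even, which we have excluded.

So the odd parts vanish and $P_{2k}=P_{2k}(p)Q^k$. If $Q(x)=Q(x')$, the analytic functions $t\mapsto\phi(tx)$ and $t\mapsto\phi(tx')$ have the same Taylor series, so they coincide. Therefore $\phi=f\circ Q$ for a function $f$ on the range of $Q$.

**Step 4: $f$ is monotone.** The function $\psi(t)=\phi(tp)=f(t^2)$ is even, analytic and nonconstant. Apply Lemma 2 to $u\mapsto\phi(ru_1p)$, for $r>0$. It gives a maximizer $t$ and a minimizer $t'$ of $\psi$ on $[0,r]$ with $t^2+t'^2=r^2$.

Unless $\{t,t'\}=\{0,r\}$, both points are critical points of $\psi$, and there are only countably many of these. So for all but countably many $r$, the values of $\psi$ on $[0,r]$ lie between $\psi(0)$ and $\psi(r)$. By continuity this holds for all $r$. Thus $\psi$ is monotone on $[0,\infty)$, and strictly so by analyticity. Hence $f$ is strictly monotone on $[0,\infty)$.

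If $Q$ takes negative values, choose $p'$ that is $Q$-orthogonal to $p$ and has $Q(p')=-1$. Then $P(p')\ne0$, and the same argument shows that $f$ is strictly monotone on $(-\infty,0]$. Consider

$$\phi(p\cos\theta+p'\sin\theta)=f(\cos2\theta).$$

Suppose the two directions of monotonicity differ. Then one extreme value is attained only on $\frac\pi4+\frac\pi2\mathbb Z$, and the other only within $\frac\pi2\mathbb Z$. This contradicts Lemma 2.

So $f$ is monotone. Replacing $Q$ by $-Q$ if necessary, and extending $f$ by a constant outside the range of $Q$, gives statement 3. ∎

### A.6 Proof of Proposition 1

In both parts we use the data $z_1=ae_1$ and $z_2=be_2$, with $a,b>0$.

**(a)** Power activations give links in **FQ**, so they are covered by Corollary 1.

Conversely, assume ND. The maximizers of $h(au_1)h(bu_2)$ on the sphere are $\pm(\cos\theta,\sin\theta,0,\dots,0)$, with $\theta$ in some set $\Theta\subset(0,\pi/2)$. The minimizers are $\pm(\cos\theta,-\sin\theta,0,\dots,0)$, with $\theta\in\Theta$. By Lemma 2 there are $\theta,\theta'\in\Theta$ with $\theta+\theta'=\pi/2$.

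Let $\eta(t)=th'(t)/h(t)>0$, and let $\Lambda$ be the logarithm of the maximum, as a function of $(\log a,\log b)$. Locally in $(a,b)$, the set $\Theta$ stays in a compact subinterval of $(0,\pi/2)$. So $\Lambda$ is locally Lipschitz and almost everywhere differentiable. At a point of differentiability, every $\theta\in\Theta$ satisfies

$$\nabla\Lambda=\big(\eta(a\cos\theta),\,\eta(b\sin\theta)\big),\qquad \tan^2\theta=\frac{\eta(b\sin\theta)}{\eta(a\cos\theta)},$$

where the second identity is stationarity in $\theta$. Thus $\Theta$ is a single point, necessarily $\pi/4$. It follows that $\eta(a/\sqrt2)=\eta(b/\sqrt2)$ for almost all $(a,b)$. By continuity $\eta$ is constant, so $h$ is a power.

**(b)** Take $a\ne b$, and put $\gamma=a^{-2}+b^{-2}$ and

$$C_\pm=\{x\in\mathbb R^d:\ |ax_1|\ge1,\ |bx_2|\ge1,\ \pm x_1x_2>0\}.$$

For large $t$, the event $\omega_i\in(t+1)C_\pm$ implies $\pm Y_i>\tanh t$. With thresholds $\tanh t$ and $-\tanh t$, the right side of (4) is therefore at least $\exp(-\gamma t^2-O(t))$.

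The event on the left side forces $\omega_1\in tC_+$ and $\omega_2\in tC_-$. The shortest vectors of $C_+$ and $C_-$ have squared length $\gamma$, and they are not orthogonal because $a\neq b$. By compactness there is $\gamma'>\gamma$ such that every orthogonal pair in $C_+\times C_-$ has total squared length at least $2\gamma'$. So the left side is at most $\mathbb P[\chi^2_{2d}\ge2\gamma't^2]=\exp(-\gamma't^2+o(t^2))$. This contradicts (4) for large $t$. ∎

### A.7 Proof of Theorem 3

Couple the overlaps so that $\rho_k\le\rho_k'$, condition on them, and change one at a time. We may thus assume that they are deterministic and differ only at one index $k$.

Algorithm 1 is invariant under individual sign changes, so (3) applies. Condition on all $(r_i,\kappa_i)$. Then $Y_i=\psi_i(X_i)$ with $\psi_i$ nondecreasing.

The directions can be realized as $v_j=U\tilde v_j$, where

$$\tilde v_1=e_1,\qquad\tilde v_j=\rho_j\xi_j+\sqrt{1-\rho_j^2}\,e_j,$$

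and the $\xi_j$ are independent uniform unit vectors in $\operatorname{span}(e_1,\dots,e_{j-1})$, independent of $U$. In particular $E_k=\operatorname{span}(v_1,\dots,v_k)$ is uniformly distributed.

Later steps of the algorithm use $v_1,\dots,v_k$ only through $E_k$. So the law of $\mathcal F=(E_k,v_{k+1},\dots,v_s)$ does not depend on $\rho_k$. Given $\mathcal F$, the vector $(X_j)_{j\le k}$ is distributed as $(\tilde v_j^\top M\tilde v_j)_{j\le k}$, where $M$ is an independent $k\times k$ Haar conjugate of the compression $A_{E_k}$.

We claim that for bounded Borel nondecreasing $f$ and $g$,

$$\mathbb E\,[\,g(X_1,\dots,X_{k-1})f(X_k)\mid\mathcal F\,]\quad\text{is nondecreasing in }\rho_k. \tag{8}$$

Let $E=e_k^\perp\subset\mathbb R^k$, and conjugate $M$ by an independent Haar element $O$ of $O(E)$. The vector $O\tilde v_k$ has the law of $\tilde v_k$ and is independent of $(O,\tilde v_1,\dots,\tilde v_{k-1})$. So the expression in (8) equals

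$$\mathbb E\,[f(w^\top Mw)\,G(M_E)],\qquad G(B)=\mathbb E\,g\big((\tilde v_j^\top O^\top BO\,\tilde v_j)_{j<k}\big).$$

Here $G$ is increasing and spectral, and $w$ is any unit vector with overlap $\rho_k$ with $E$. By rotation invariance, this expectation depends on $(w,E)$ only through that overlap.

Apply Lemma 1 with $W=ww^\top$. The hyperplane $e^{-tW}E$ has normal $e^{tW}e_k$, so the overlap of $w$ with it is

$$\frac{\rho_k}{\sqrt{\rho_k^2+e^{2t}(1-\rho_k^2)}}.$$

This decreases continuously from $\rho_k$ to $0$, and the hyperplane converges to $w^\perp$. That proves (8).

For the first joint probability in Definition 1, apply (8) to the indicators of $\{Y_i\ge y_i\ \forall i<k\}$ and $\{Y_k\ge y_k\}$. Multiply by the remaining indicators, which are functions of $\mathcal F$, and average. For the second joint probability, use the negatives of the two corresponding indicators.

For convex losses, put $S=\sum_{i<k}Y_i$ and $S'=\sum_{i>k}Y_i$. For every real $c$,

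$$(S+Y_k+S'-c)_+=\int_{\mathbb R}\mathbf 1\{S>c-S'-t\}\,\mathbf 1\{Y_k>t\}\,dt .$$

Since $S'$ is a function of $\mathcal F$, (8) and Tonelli's theorem show that $\mathbb E(\sum_iY_i-c)_+$ is nondecreasing in $\rho_k$. This remains true after averaging over $(r_i,\kappa_i)$. Both estimators have mean $F$. For integrable variables with equal means, comparison of $\mathbb E(\cdot-c)_+$ for all $c$ is equivalent to comparison of all convex functions [17, Sec. 3.A]. ∎

### A.8 Proof of Corollary 2

Independent uniform directions are produced by Algorithm 1 with $\rho_k^2\sim\mathrm{Beta}\big(\frac{k-1}2,\frac{d-k+1}2\big)$. The Gram determinant equals $\prod_{k=2}^s(1-\rho_k^2)$. Weighting by its $\alpha$-th power keeps the overlaps independent and gives

$$\rho_k^2\sim\mathrm{Beta}\Big(\frac{k-1}2,\ \frac{d-k+1}2+\alpha\Big).$$

These laws decrease stochastically in $\alpha$, because their likelihood ratios are monotone. Theorem 3 now gives the chain of inequalities, and comparison with $\alpha=0$ gives ND.

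The tail bounds follow from exponential losses and Markov's inequality. ND and the comparison of convex losses are both preserved when independent blocks are combined. ∎

### A.9 Proof of Proposition 2

**(a)** Let $\Phi(v)=\mathbb E_r\,\phi(rZ^\top v)$. For $i\ne j$, independence of the lengths gives $\operatorname{Cov}(Y_i,Y_j)=\operatorname{Cov}(\Phi(Uw_i),\Phi(Uw_j))$. By rotation invariance and evenness, this is a function $c$ of $|w_i^\top w_j|$.

Theorem 3, with $s=2$ and squared loss, shows that $c$ is nondecreasing on $[0,1)$. Cauchy–Schwarz gives $c\le c(1)$, and Corollary 2 gives $c(0)\le0$.

**(b)** Every pair from an ND family is ND. The maximizers of $v\mapsto|z^\top v|$ are parallel to $z$, and its minimizers are orthogonal to $z$. Lemma 2, applied to $\mathcal C=\{(u,v):u^\top v=w_i^\top w_j\}$, gives $w_i^\top w_j=0$ for $i\neq j$. ∎
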